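# The Minimax Gap Is the Approximation Threshold for Selecting and Guarding Service Centers under General Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator of temporary service centers in an insecure area must decide which centers to open and how to guard them against a quantal response adversary. Mai and Sinha approach this problem by switching a discrete max and a continuous min, a step that is not always valid. We determine what can be computed when the sets that may be opened form a general combinatorial family.

Suppose only that linear functions can be optimized over the family. For every class of games closed under replication, rounding the switched problem loses essentially no more than the worst minimax gap of the class. Doing better is NP-hard, even when the family is given by a linear program with auxiliary variables. With payoffs in $[0,1]$, fixed rationality $\lambda$, $L$ regions and sets of equal size, the optimal ratio is $1+Le^{\lambda}$, up to an arbitrarily small additive error. The hardness follows from a general result: any failure of the minimax equality between a finite variable and a compact convex variable yields an NP-hardness gap of the same size.

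We also characterize the families that allow arbitrary precision. For sets of equal size and fixed $\lambda>0$ and $L$, a fully polynomial additive approximation scheme exists if and only if the exact-weight problem of the family is solvable in pseudopolynomial time.

## 1 Introduction

Health workers in conflict areas often operate from temporary centers, and only some of the candidate sites can be open at one time. Mai and Sinha (2022) model this as a Stackelberg game. The defender opens a set of centers and divides security resources among them, subject to regional budgets. An adversary then attacks an open center according to the quantal response (QR) model.

Dualizing the budgets gives a max over sets followed by a min over multipliers, and switching the two makes the problem easy. Mai and Sinha prove that the switch is valid if the maximizing set is unique at the optimal multipliers. When the switch fails, they fall back on an integer program.

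Their sets are restricted only by size bounds and by the need to serve every region. Staffing or supply constraints lead to other families, and the switched problem stays easy whenever linear functions can be optimized over the family. This raises two questions. When the switch is invalid, could another efficient method do better? And which families allow the equilibrium to be computed to arbitrary precision?

Our *first contribution* shows that, without further assumptions on the family, no efficient method does better. We round the switched problem by extracting a mixture of plans and re-optimizing the guards for each of its sets. On every class of games closed under replication, this procedure has the best guarantee possible unless P = NP. We compute that guarantee in closed form for the basic classes. The difficulty is caused by bounded rationality: with one region, the same games are easy against a rational adversary.

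Our *second contribution* answers the second question for a fixed number of regions and sets of equal size. At every positive level of rationality, computing the equilibrium to arbitrary precision is equivalent to finding a set of exactly prescribed weight.

The hardness rests on a *general technical result* that does not involve games. We hide the satisfying assignments of a formula among the vertices of a 0/1 polytope that has a polynomial-size linear formulation. The hidden vertices realize a prescribed mixture of discrete choices, and all other vertices are nearly pure. This gives a converse to the minimax theorem of Mai and Sinha.

In summary, we prove:

1. Every discrete–continuous minimax gap over a compact convex domain becomes an equal NP-hardness gap (Theorem 2, Corollary 2).
2. Rounding the switched problem is optimal on every class closed under replication (Theorem 3).
3. The thresholds of the basic classes have closed forms, and they persist when only the payoffs are input (Theorems 4 and 5).
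4. Under the restrictions above, arbitrary precision is equivalent to the exact-weight problem (Theorem 1).

The hard families are constructed for the purpose, and the hardness results do not apply to the particular family of Mai and Sinha. Proofs not given in the main text are collected in Appendix A.

### 1.1 Related Work

**Stackelberg Security Games.** Yang et al. (2012) solve the QR game on a fixed set of targets. We reuse their fractional transformation (Dinkelbach 1967), their discretization and the hidden concavity that they found. For a rational adversary and fixed targets, Xu (2016) shows that computing an equilibrium is equivalent to linear optimization over the defender's pure strategies. Theorem 1 is a counterpart for target selection under QR. Milec et al. (2021) prove hardness for quantal opponents in other classes of games.

**Product Assortment and Pricing.** Centers correspond to products and coverage to prices. Without constraints linking the prices, the joint problem is tractable under a size bound (Wang 2012), and logit assortment problems remain tractable under totally unimodular constraints (Sumida et al. 2021). Zhu et al. (2026) prove that pricing is NP-hard under mixtures of logit models. Our hardness needs only one logit model and one linking constraint.

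**Duality Gaps and Hardness.** Lagrangian relaxation convexifies the discrete choices (Geoffrion 1974). Its gap is small when there are many independent choices (Aubin and Ekeland 1976; Udell and Boyd 2016; Hübner 2026). Gaps have been converted into hardness for constraint satisfaction under the Unique Games Conjecture (Raghavendra 2008) and for submodular maximization (Vondrák 2013).

The closest idea to ours is due to Dobzinski and Vondrák (2012), who hide a witness in a list-decodable code to turn oracle lower bounds into computational ones. We need a small linear program to do the decoding. Its ingredients are low-degree extensions (Babai et al. 1991), local distributions (Sherali and Adams 1990) and conditioning (Barak et al. 2011). Alev et al. (2020) use semidefinite programs for list decoding.

**Exact-Weight Problems.** Deriving approximation schemes from exact-weight algorithms goes back to Papadimitriou and Yannakakis (2000), and one direction of Theorem 1 follows their method. Converse reductions are known for budgeted matroid problems (Doron-Arad et al. 2024) and for top-$k$ perfect matching (El Maalouly and Wulf 2022). The latter is a special case of our game with $\lambda=0$.

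## 2 Model and Problem Formulation

**Action spaces.** There is a set $\mathcal K$ of $n$ centers, partitioned into regions $\mathcal K_1,\dots,\mathcal K_L$, and a nonempty family $F$ of nonempty subsets of $\mathcal K$. A *plan* $(S,x)$ consists of a set $S\in F$ and a coverage vector $x\in[0,1]^S$. Its usage $X(S,x)\in\mathbb R^L$ has coordinates $X_l=\sum_{j\in S\cap\mathcal K_l}x_j$. Given budgets $m,\beta_l\ge0$, the plan is *feasible* if its usage lies in
$$\mathcal B=\Big\{b\ge 0:\ \sum_l b_l\le m,\ \ b_l\le\beta_l\ \text{ for all } l\Big\}.$$

**Utilities.** An attack on center $j$ gives the defender and the adversary
$$U^d_j(x_j)=l^d_j+w^d_jx_j,\qquad U^a_j(x_j)=r^a_j-w^a_jx_j,$$
where $w^d_j,w^a_j\ge0$. These four numbers form the *payoff vector* of $j$. We normalize both utilities to lie in $[0,1]$, so the rationality parameter $\lambda\ge0$ absorbs the range of the adversary's payoffs. All data are rational.

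Put $N_j(x_j)=e^{\lambda U^a_j(x_j)}\in[1,e^\lambda]$ and $D(S,x)=\sum_{j\in S}N_j(x_j)$. The defender's utility is
$$\mathcal F(S,x)=\sum_{j\in S}\frac{N_j(x_j)}{D(S,x)}\,U^d_j(x_j).$$
The equilibrium value $\mathrm{OPT}(G)$ of a game $G$ is the maximum of $\mathcal F$ over feasible plans.

**The switched problem.** For a threshold $\delta$, let
$$g_j(x_j)=N_j(x_j)\big(U^d_j(x_j)-\delta\big),\qquad B_\delta(S,x)=\sum_{j\in S}g_j(x_j).$$
Thus $B_\delta=D\cdot(\mathcal F-\delta)$. The *switched value* $\mathrm{SW}(G)$ is the largest $\delta$ for which
$$\inf_{\nu,\mu\ge0}\ \max_{(S,x)}\ \Big[B_\delta-\nu\Big(\sum_lX_l-m\Big)-\sum_l\mu_l(X_l-\beta_l)\Big]\ \ge\ 0. \tag{1}$$
This is the threshold sought by the heuristic of Mai and Sinha.

A *mixture* is a finite list of plans $(S_i,x^i)$ with positive weights $\alpha_i$ summing to one. It is feasible if $\sum_i\alpha_iX(S_i,x^i)\in\mathcal B$. Its *value* is the $\delta$ with $\sum_i\alpha_iB_\delta(S_i,x^i)=0$.

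**Lemma 1.** *$\mathrm{SW}(G)$ is the maximum value of a feasible mixture. In particular, $\mathrm{SW}(G)\ge\mathrm{OPT}(G)$.*

**Access to the family.** A *linear oracle* returns a set of maximum weight in $F$, for any rational weights. An *LP formulation* of a set of 0/1 vectors is a rational linear system, possibly with auxiliary variables, whose projection is the convex hull of the set. An LP formulation of $F$ gives a polynomial-time linear oracle.

**Comparison to a rational adversary.** With full rationality and one region, a linear oracle is all that is needed.

**Proposition 1.** *Suppose $L=1$ and the adversary best responds, breaking ties in the defender's favor. With a linear oracle, an $\epsilon$-optimal plan can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

## 3 Equilibrium to Arbitrary Precision

### 3.1 Common Discretization

All our results use two properties of the objective.

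**Lemma 2.** *Fix a set $S$.*

1. *$|\mathcal F(S,x)-\mathcal F(S,x')|\le(1+\lambda)\|x-x'\|_\infty$.*
2. *For every $\delta$ and every convex combination $\bar x=\sum_i\alpha_ix^i$ of coverage vectors, there is $x\le\bar x$ with $B_\delta(S,x)\ge\sum_i\alpha_iB_\delta(S,x^i)$.*

Given $\epsilon\in(0,1)$, let $K=\lceil(1+\lambda)/\epsilon\rceil$ and $M=\lceil n(K+1)/\epsilon\rceil$. A *grid plan* has $x_j=\kappa_j/K$ with integer levels $\kappa_j$.

A *table* consists of a threshold $\delta$ and, for each center $j$, a possibly empty interval of allowed levels with a concave, nondecreasing, integer-valued function $v_j$ on it. The table *accepts* a grid plan if the plan is feasible, uses only allowed levels, and has $\sum_{j\in S}v_j(\kappa_j)\ge\epsilon M$.

**Lemma 3.** *In time polynomial in the input size, $\lambda$ and $1/\epsilon$, one can compute a list of tables with $|v_j|\le M+K+1$ and the following properties.*

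1. *An accepted plan can be converted efficiently into a feasible plan with the same set and utility at least $\delta$.*
2. *If $(S,x)$ is feasible and $\mathcal F(S,x)\ge3\epsilon$, then some table with $\delta\ge\mathcal F(S,x)-4\epsilon$ accepts a plan with set $S$.*

*Moreover, for a given $S$, a $4\epsilon$-optimal coverage can be computed within the same time bound, for any $L$.*

### 3.2 Equivalence with the Exact-Weight Problem

The *exact-weight problem* for $F$ takes integers $a_j$ and $T$. It asks for a set $S\in F$ with $\sum_{j\in S}a_j=T$, if one exists. An algorithm is *pseudopolynomial* if it runs in time polynomial in the input size and $\max_j|a_j|$. An *FPTAS* finds a feasible plan with utility at least $\mathrm{OPT}-\epsilon$ in time polynomial in the input size and $1/\epsilon$.

**Theorem 1.** *Consider a class of families, given explicitly or by oracles, such that all sets in a family have the same size, at least two. The following are equivalent.*

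1. *The exact-weight problem has a pseudopolynomial algorithm.*
2. *For every fixed $L$, the games on these families have an FPTAS whose running time is also polynomial in $\lambda$.*
3. *For some $\lambda>0$ and some nonempty open set $\Theta\subset\mathbb R^4$ of payoff vectors, the one-region games with that $\lambda$ and payoffs in $\Theta$ have an FPTAS.*

*The same equivalence holds for randomized algorithms. The implication from 1 to 2 needs no assumption on set sizes.*

Thus an FPTAS for one level of rationality and nearly identical centers already gives an FPTAS for all payoffs and any fixed number of regions. Some assumption on sizes is needed for the converse: if every singleton belongs to $F$, then opening a single center is optimal.

**Corollary 1.** *Fix $L$ and $\lambda>0$. There is an FPTAS when $F$ consists of the spanning trees of a graph. There is a randomized FPTAS when $F$ consists of the perfect matchings of a graph or the bases of a represented linear matroid. There is no FPTAS, even randomized, for the bases of a matroid given by an independence oracle.*

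*Proof.* The exact-weight problem is pseudopolynomial for spanning trees (Barahona and Pulleyblank 1987). It is randomized pseudopolynomial for perfect matchings and linear matroids (Mulmuley et al. 1987; Camerini et al. 1992). It has no randomized pseudopolynomial algorithm for oracle matroids (Doron-Arad et al. 2024, Theorem 1.3). ∎

## 4 Optimality of the Switching Heuristic

We now assume only that linear optimization over $F$ is tractable. We begin with a general result and then apply it to the game.

### 4.1 A General Converse to the Minimax Equality

Identify a word $u\in[k]^R$ with the 0/1 matrix $\theta$ that has $\theta_{t,i}=1$ exactly when $u_t=i$. The *frequency* of a letter is the fraction of positions that carry it.

**Theorem 2.** *Fix a probability vector $\alpha$ on $[k]$ with positive entries, and fix $\eta\in(0,1)$. From a 3-CNF formula $\psi$ one can compute, in polynomial time, an LP formulation of a set $W\subseteq[k]^R$ that contains all constant words and satisfies the following.*

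1. *If $\psi$ is satisfiable, then in some word of $W$ every letter $i$ has frequency within $\eta$ of $\alpha_i$.*
2. *If $\psi$ is unsatisfiable, then every word of $W$ has a letter of frequency at least $1-\eta$.*

**Corollary 2.** *Let $Y$ be compact and convex, and let $f:[k]\times Y\to\mathbb R$ be continuous and convex in $y$. Suppose that*
$$s=\max_i\min_yf(i,y)\ <\ c=\min_y\max_if(i,y),$$
*and fix $0<\epsilon<(c-s)/2$. Given an LP formulation of a set $W\subseteq[k]^R$, it is NP-hard to decide whether*
$$\max_{u\in W}\ \min_{y\in Y}\ \frac1R\sum_{t}f(u_t,y)$$
*is at least $c-\epsilon$ or at most $s+\epsilon$.*

*Proof.* The function $\alpha\mapsto\min_y\sum_i\alpha_if(i,y)$ is continuous on the simplex and is at most $s$ at its vertices. By the minimax theorem (Sion 1958), its maximum is $c$. Apply Theorem 2 with a positive $\alpha$ near a maximizer and a small $\eta$. ∎

*Proof of Theorem 2.* We may assume that $\alpha$ and $\eta$ are rational. By padding, the number $V$ of variables of $\psi$ exceeds any constant that we need.

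**The code.** Let $h=\lceil\log V/\log\log V\rceil$, let $d$ be the least integer with $h^d\ge V$, and let $q$ be a prime between $\log^3V$ and $2\log^3V$. Then $q^h$ and $q^d$ are polynomial in $V$, and
$$\gamma:=dh/q\to0\quad\text{as }V\to\infty.$$
Let $H=\{0,\dots,h-1\}\subset\mathbb F_q$, and identify the variables of $\psi$ with distinct points of $H^d$.

A *line* is an axis-parallel line in $\mathbb F_q^d$. A *window* is a union of four lines, not necessarily distinct. A *local assignment* on a window $\Omega$ is a function $\Omega\to\mathbb F_q$ that

- is a polynomial of degree less than $h$ on every line contained in $\Omega$,
- takes values in $\{0,1\}$ on $\Omega\cap H^d$, and
- satisfies every clause whose variables all lie in $\Omega$.

A *codeword* is a function on $\mathbb F_q^d$ whose restriction to every window is a local assignment. Every clause lies in a window, so a codeword gives a satisfying assignment. Conversely, a satisfying assignment extends to a codeword by interpolation with degree less than $h$ in each variable.

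**The relaxation.** A point $\xi$ of the polytope $Q$ consists of a distribution $\xi_\Omega$ on the local assignments of each window $\Omega$. Any two of these distributions must have the same marginal on the intersection of their windows. There are at most $(dq^d)^4$ windows, each with at most $q^{4h}$ local assignments, so $Q$ has a description of polynomial size.

By consistency, every event that depends on at most four lines has a well-defined probability. Write $\xi_y$ for the law of the value at a point $y$, and put
$$\chi(\xi)=\mathbb E_y\sum_{a\in\mathbb F_q}\xi_y(a)^2.$$
Here and below, expectations over points are uniform on $\mathbb F_q^d$.

**Claim.** *Every vertex $\xi$ of $Q$ with $\chi(\xi)>12\gamma$ is the point mass of a codeword.*

Take any $\xi'\in Q$. On each window, draw $z$ from $\xi$ and $z'$ from $\xi'$ independently. These product distributions are again consistent. Let $A(P)$ be the event that $z$ and $z'$ agree on $P$. For every event $E$ that depends on at most three lines, and every line $\ell$, we have
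$$\mathbb E_y\Pr[E\wedge A(y)]\ \le\ \Pr[E\wedge A(\ell)]+\gamma\Pr[E]. \tag{2}$$

To see this, note that distinct polynomials of degree less than $h$ agree at fewer than $h$ points. So if $y'$ is uniform on a line $\ell'$, then
$$\mathbb E_{y'}\Pr[E\wedge A(y')]\le\Pr[E\wedge A(\ell')]+\tfrac hq\Pr[E].$$
Start with $\ell_1=\ell$. Draw $y_i$ uniformly from $\ell_i$, and let $\ell_{i+1}$ be the line through $y_i$ in the next unused direction. The event $A(\ell_{i+1})$ implies $A(y_i)$, and $y_d$ is uniform on $\mathbb F_q^d$. Chaining the $d$ inequalities proves (2).

Taking $E=\neg A(\ell)$ in (2) gives
$$\mathbb E_y\Pr[\neg A(\ell)\wedge A(y)]\le\gamma. \tag{3}$$

*Finding a codeword.* First take $\xi'=\xi$, and write $\chi=\chi(\xi)$. Let $E_{y,a}$ be the event $z(y)=z'(y)=a$, which has probability $\xi_y(a)^2$. Apply (3) to a line through a point $y'$, and average over $y'$:
$$\mathbb E_y\sum_a\xi_y(a)^2\ \mathbb E_{y'}\Pr[\neg A(y')\mid E_{y,a}]\le\gamma.$$
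The weights $\xi_y(a)^2$ in this expression have total $\chi$. The pairs with $\xi_y(a)<\chi/2$ contribute at most $\chi/2$ to that total. Hence some pair $(y,a)$ satisfies
$$\xi_y(a)\ge\chi/2,\qquad\mathbb E_{y'}\Pr[\neg A(y')\mid E_{y,a}]\le2\gamma/\chi.$$
Fix this pair. By (2) and $\chi\le1$, every line $\ell$ has
$$\Pr[A(\ell)\mid E_{y,a}]\ge1-2\gamma/\chi-\gamma\ge1-3\gamma/\chi>3/4.$$

Given $E_{y,a}$, the samples $z$ and $z'$ are independent and identically distributed. The largest atom of a distribution is at least its collision probability. So, conditioned on $z(y)=a$, the restriction of $z$ to any line has an atom of probability more than $3/4$.

Each point $y'$ therefore has a unique value $\omega(y')$ of conditional probability more than $3/4$. On each line, $\omega$ coincides with that line's atom. Thus $\omega$ has degree less than $h$ on every line and is Boolean on $H^d$.

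Now take a clause, and a window that contains both $y$ and the clause's variables. With conditional probability more than $1/4$, the local assignment $z$ agrees with $\omega$ on those variables. So $\omega$ satisfies the clause. Hence $\omega$ is a codeword, and
$$\mathbb E_{y'}\,\xi_{y'}(\omega(y'))\ge\tfrac34\cdot\tfrac\chi2>4\gamma. \tag{4}$$

*Using extremality.* Next take $\xi'$ to be the point mass of $\omega$. For a window $\Omega=\ell_1\cup\dots\cup\ell_4$, let $E=A(\ell_1)\wedge A(\ell_2)\wedge A(\ell_3)$. Using (2), then (3) three times, and then (4), we get
$$\Pr[A(\Omega)]\ge\mathbb E_{y'}\Pr[E\wedge A(y')]-\gamma\ge\mathbb E_{y'}\Pr[A(y')]-4\gamma>0.$$
So $\omega$ has positive probability in every window. For small $\tau>0$, the point $(\xi-\tau\xi')/(1-\tau)$ therefore lies in $Q$. Since $\xi$ is a vertex, $\xi=\xi'$. This proves the claim.

**The projection.** Choose a map $\pi:\mathbb F_q\to[k]$ whose fractions $\alpha'_i=|\pi^{-1}(i)|/q$ satisfy $|\alpha'_i-\alpha_i|\le k/q$. The positions of our words are the triples $t=(y,b,b')\in\mathbb F_q^d\times\mathbb F_q\times\mathbb F_q$, so $R=q^{d+2}$. Define a linear map by
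$$\theta(\xi)_{t,i}=\sum_a\xi_y(a)\,\mathbf 1[\pi(ba+b')=i].$$
It sends the point mass of a codeword $\omega$ to the word $u^\omega$ with $u^\omega_t=\pi(b\,\omega(y)+b')$. The frequencies of this word are exactly $\alpha'$.

For random $(b,b')$, the values $ba+b'$ are uniform and pairwise independent as $a$ varies. Hence
$$\mathbb E_t\big(\theta(\xi)_{t,i}-\alpha'_i\big)^2=\alpha'_i(1-\alpha'_i)\chi(\xi).$$
By the claim and the Cauchy–Schwarz inequality, the image $\theta$ of every other vertex of $Q$ satisfies
$$\mathbb E_t\|\theta_t-\alpha'\|_1\le\sqrt{12k\gamma}. \tag{5}$$

**Absorbing the other vertices.** Let $W_i$ be the set of words with at most $\lfloor\eta R\rfloor$ letters different from $i$. Its convex hull $P_i$ consists of the row-stochastic matrices with $\sum_t(1-\theta_{t,i})\le\lfloor\eta R\rfloor$. Indeed, after column $i$ is eliminated, these constraints form a laminar system, which is totally unimodular.

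Suppose that $\theta$ satisfies (5). For each $t$, take a coupling $J_t$ of $\alpha'$ and $\theta_t$ whose off-diagonal mass is at most $\|\theta_t-\alpha'\|_1$. Let $\theta^{(i)}$ have rows $J_t(i,\cdot)/\alpha'_i$. Then $\theta=\sum_i\alpha'_i\theta^{(i)}$, and for large $V$,
$$\sum_t\big(1-\theta^{(i)}_{t,i}\big)\le R\sqrt{12k\gamma}/\alpha'_i\le\lfloor\eta R\rfloor.$$
So $\theta^{(i)}\in P_i$, and $\theta\in\operatorname{conv}(P_1\cup\dots\cup P_k)$.

Let $W$ consist of $W_1,\dots,W_k$ and all the words $u^\omega$. We have shown that
$$\operatorname{conv}W=\operatorname{conv}\big(\theta(Q)\cup P_1\cup\dots\cup P_k\big).$$
The right side has an LP formulation of polynomial size (Balas 1979). Take separate variables for each of the $k+1$ bounded polytopes, multiply their right-hand sides by nonnegative weights summing to one, and add the resulting matrices. This is also valid if $Q$ is empty.

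If $\psi$ is satisfiable, any word $u^\omega$ gives property 1. Otherwise there are no codewords, and property 2 holds. ∎

### 4.2 An Optimal Rounding of the Switched Problem

Let $G$ be a game, let $S_1,\dots,S_k\in F$, with repetitions allowed, and let $W\subseteq[k]^R$ be nonempty. The *replica* $G^W$ has a separate copy of $S_i$ for each position $t$ and letter $i$. Each copied center keeps its payoffs and its region, $\lambda$ is unchanged, and all budgets are multiplied by $R$. A word $u\in W$ opens the copy of $S_{u_t}$ at every position $t$. These sets form the family of $G^W$.

A class $\mathcal G$ of games is *closed under replication* if it contains all replicas of its members. Restrictions on the payoff vectors, on $\lambda$, on the number of regions, or on the ratio of set sizes all give such classes. The *gap curve* of the class is the nondecreasing function
$$s_{\mathcal G}(c)=\inf\{\mathrm{OPT}(G):G\in\mathcal G,\ \mathrm{SW}(G)\ge c\}.$$

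> **Algorithm 1: Switch and Round**
>
> 1. For each multiple $\delta$ of $\epsilon$ in $[-\epsilon,1]$, round every $g_j(\kappa/K)$ down to a rational, with error at most $\epsilon/n$. Maximize the rounded $\sum_i\alpha_iB_\delta(S_i,x^i)$ over feasible mixtures of grid plans.
> 2. Take the largest $\delta$ whose optimum is nonnegative. Let $S_1,\dots,S_k$ be the sets of an optimal mixture.
> 3. Optimize the coverage of each $S_i$ under the true budgets, using Lemma 3. Return the best plan.

**Theorem 3.** *Let $\mathcal G$ be closed under replication.*

1. *With a linear oracle, Algorithm 1 runs in time polynomial in the input size, $\lambda$ and $1/\epsilon$. On $G\in\mathcal G$, it returns a feasible plan of utility at least $s_{\mathcal G}(\mathrm{OPT}(G)-3\epsilon)-4\epsilon$.*
2. *Fix $c$ and $\epsilon>0$ with $s_{\mathcal G}(c)+\epsilon<c-\epsilon$. For games in $\mathcal G$ given with an LP formulation of $F$, it is NP-hard to distinguish $\mathrm{OPT}\ge c-\epsilon$ from $\mathrm{OPT}\le s_{\mathcal G}(c)+\epsilon$.*

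In particular, there are only two possibilities for a closed class with bounded $\lambda$. If $\mathrm{SW}=\mathrm{OPT}$ throughout the class, then Algorithm 1 is an FPTAS. This happens, for example, when the budgets never bind. If the equality fails for even one game, then some constant additive error is NP-hard to achieve.

## 5 Thresholds in Closed Form

For rational $\rho\ge1$, let $\mathcal G(\lambda,L,\rho)$ consist of the games with rationality $\lambda$, at most $L$ regions, and $|S|\le\rho|S'|$ for all $S,S'\in F$. This class is closed under replication. Put $\Lambda=\rho e^\lambda$.

**Theorem 4.** *Every game in $\mathcal G(\lambda,L,\rho)$ satisfies*
$$\mathrm{SW}\le(1+L\Lambda)\,\mathrm{OPT},$$
*and no smaller factor is valid. For $L=1$, the gap curve on $[0,1]$ is the inverse of the increasing function*
$$C(s)=1-\frac{(1-s)^2}{1-s+\Lambda s},$$
*and the supremum of $\mathrm{SW}-\mathrm{OPT}$ is $(1+\Lambda^{-1/2})^{-2}$.*

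Combining Theorems 3 and 4 gives two sharp thresholds for fixed $\lambda$, $L$ and $\rho$.

- Utility $\mathrm{OPT}/(1+L\Lambda)-\epsilon$ is achievable for every $\epsilon>0$. For any smaller factor, the corresponding guarantee is NP-hard once $\epsilon$ is small enough.
- With one region, every additive error above $(1+\Lambda^{-1/2})^{-2}$ is achievable, and every additive error below it is NP-hard. This threshold is at least $1/4$ and tends to $1$ as $\lambda$ grows, although the rational limit is easy by Proposition 1.

The operable sets may be known long in advance, while the payoffs change with the security situation. Such advance knowledge does not help.

**Theorem 5.** *For $\mathcal G(\lambda,L,\rho)$, the reduction in Theorem 3 can be chosen so that the centers, regions, budgets and family depend only on the length of the input formula. Hence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the thresholds cannot be improved by any preprocessing of these data that stores polynomially many bits.*

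## 6 Conclusion

Switching max and min was proposed as a heuristic for selecting and guarding service centers. With a simple rounding step, it is the best polynomial-time method on every class closed under replication, unless P = NP. Better guarantees must therefore use more about the family than the tractability of linear optimization. For sets of equal size, fixed $\lambda>0$ and a fixed number of regions, an FPTAS needs precisely a pseudopolynomial exact-weight algorithm.

Our hard formulations use auxiliary variables, and we have not shown NP-hardness for integral polytopes described without them. We also leave open the analogue of Theorem 1 for a growing number of regions.

## A Missing Proofs

### A.1 Proof of Lemma 1

The vectors $(D\mathcal F,D,X)$ of all plans form a compact set $Z$. The bracket in (1) is affine in this vector, so we may maximize over the compact convex set $\operatorname{conv}Z$, whose points correspond to mixtures. The bracket is also affine in $(\nu,\mu)$, so Sion's theorem lets us exchange the infimum and the maximum.

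The inner infimum is then $\sum_i\alpha_iB_\delta(S_i,x^i)$ for a feasible mixture, and $-\infty$ otherwise. Hence (1) holds exactly when some feasible mixture has value at least $\delta$. The maximum value is attained by compactness. ∎

### A.2 Proof of Proposition 1

Fix the attacked center $j$ and its coverage $x_j$. For $i\ne j$, let $c_i$ be the least coverage with $U^a_i(c_i)\le U^a_j(x_j)$, and let $c_i=\infty$ if there is none. Center $j$ can be made a best response exactly when
$$x_j+\min_{S\in F,\ j\in S}\ \sum_{i\in S\setminus\{j\}}c_i\le\min(m,\beta_1).$$
One oracle call tests this, using large weights to include $j$ and to exclude the centers with $c_i=\infty$. Both the left side and $U^d_j$ are nondecreasing in $x_j$. Use binary search for the largest feasible $x_j$, and take the best $j$. ∎

### A.3 Proof of Lemma 2

We have
$$\frac{\partial\mathcal F}{\partial x_j}=\frac{N_j}{D}\big(w^d_j-\lambda w^a_j(U^d_j-\mathcal F)\big).$$
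The absolute values of these derivatives sum to at most $1+\lambda$, which proves part 1.

For part 2, note that
$$g_j'(x)=N_j(x)\big(w^d_j-\lambda w^a_j(U^d_j(x)-\delta)\big).$$
The first factor is positive and nonincreasing. The second is affine and nonincreasing. Let the *peak* $x_j^+$ be the largest point of $[0,1]$ at which the second factor is nonnegative, or $0$ if there is none. Then $g_j$ is concave and nondecreasing up to $x_j^+$, and nonincreasing afterwards.

It follows that $x\mapsto g_j(\min(x,x_j^+))$ is concave, nondecreasing and at least $g_j$. Set $x_j=\min(\bar x_j,x_j^+)$ and apply Jensen's inequality. ∎

### A.4 Proof of Lemma 3

There is one table for each multiple $\delta\in[0,1]$ of $\epsilon$ and each number $\bar u$ of the form $U^a_i(\kappa/K)$. Level $\kappa$ is allowed for center $j$ if $U^a_j(\kappa/K)\le\bar u$. The allowed levels, if any, form an interval $\{\kappa^0_j,\dots,K\}$. On it define
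$$G_j(\kappa)=e^{-\lambda\bar u}\max\{g_j(x):\kappa^0_j/K\le x\le\kappa/K\}\in[-1,1].$$
By A.3, $G_j$ is concave and nondecreasing. The maximum is attained at the peak clipped to the interval, which is a rational point.

Approximate $MG_j(\kappa^0_j)$ by an integer, and each increment of $MG_j$ by a nonnegative integer, all within $1$. Sort the approximate increments in nonincreasing order. The true increments are already sorted, so each error remains at most $1$. The partial sums define $v_j$, and $|v_j-MG_j|\le K+1$. The total error over any set is at most $\epsilon M$.

An accepted plan therefore has $\sum_{j\in S}G_j(\kappa_j)\ge0$. Lowering each coverage to the maximizer in $G_j$ preserves feasibility and gives $B_\delta\ge0$. This proves part 1.

For part 2, round $x$ down to a grid vector $x^\circ$. By Lemma 2, its utility satisfies $\mathcal F^\circ\ge\mathcal F(S,x)-\epsilon\ge2\epsilon$. Choose $\delta\in(\mathcal F^\circ-3\epsilon,\mathcal F^\circ-2\epsilon]$ and $\bar u=\max_{j\in S}U^a_j(x^\circ_j)$. Then
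$$\sum_{j\in S}G_j(Kx^\circ_j)\ge e^{-\lambda\bar u}D(S,x^\circ)(\mathcal F^\circ-\delta)\ge2\epsilon,$$
so this table accepts $(S,x^\circ)$.

Finally, fix $S$ and a table. Discard the table if some center of $S$ has no allowed level, or if the lowest allowed levels violate a budget. Otherwise, the remaining budgets define a laminar matroid on the increments. Since each $v_j$ is concave, the greedy algorithm maximizes $\sum_{j\in S}v_j$. Use the accepting table with the largest $\delta$. If no table accepts, zero coverage is $3\epsilon$-optimal. ∎

### A.5 Proof of Theorem 1

**From 1 to 2.** By Lemma 3, it suffices to find an accepted plan for a given table whenever one exists. If no table accepts a plan, any set with zero coverage will do.

In each region, order all increments of all the $v_j$ by nonincreasing size, putting lower levels first in case of a tie. Choose a prefix of this order in each region. There are at most $(nK+1)^L$ choices. A choice gives each center with allowed levels a level $\kappa^*_j$, namely $\kappa^0_j$ plus the number of its increments in the prefix.

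Suppose an accepted plan with set $S$ uses $t_l$ increments in region $l$. Replace them by the first $t_l$ increments in that region that belong to centers of $S$. The usage is unchanged, and $\sum_jv_j$ does not decrease. Hence, for some choice of prefixes, $S$ is accepted with the levels $\kappa^*_j$.

For each choice of prefixes, enumerate the possible integer totals $T_0\ge\epsilon M$ and $(T_1,\dots,T_L)\in K\mathcal B$. Ask for a set $S\in F$ with
$$\sum_{j\in S}v_j(\kappa^*_j)=T_0,\qquad\sum_{j\in S\cap\mathcal K_l}\kappa^*_j=T_l\quad(l=1,\dots,L).$$
Centers without allowed levels get coefficient zero in these equations, and one more equation requires that $S$ contains none of them.

Both sides of all $L+2$ equations are bounded in absolute value by a number $\Delta$ that is polynomial in $n$, $\lambda$ and $1/\epsilon$. Multiply the equations by successive powers of $2\Delta+1$ and add them. The result is a single equivalent equation, with coefficients of polynomial size for fixed $L$. The exact-weight algorithm solves it.

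**From 2 to 3.** This is immediate.

**From 3 to 1.** Let $k\ge2$ be the common size of the sets, which one run of the FPTAS reveals. Fix a rational payoff vector in $\Theta$, with utilities $U^d,U^a$ and slopes $w^d,w^a>0$. Put
$$m=\beta_1=\lfloor k/2\rfloor,\quad x_0=m/k\in[\tfrac13,\tfrac12],\quad b=\lambda w^a,\quad\delta=U^d(x_0).$$

Given weights $a_j$ and a target $T$, we may assume $|T|\le n\max_j|a_j|$. Let
$$t_j=\sigma(ka_j-T),\qquad\sigma=\frac{\tau}{1+\max_j|ka_j-T|},$$
where $\tau\le\min(1/3,1/(2b))$ is a positive rational constant. Give center $j$ the utilities
$$U^a_j(x)=U^a(x)+w^at_j,\qquad U^d_j(x)=\delta+w^d\big((1+bt_j)(x-x_0)-bt_j^2\big).$$
At $t_j=0$ these are $U^a$ and $U^d$. So all payoff vectors lie in $\Theta$ if $\tau$ is small enough, depending only on $\Theta$ and $\lambda$.

The point of this choice is that all the $g_j$ have a common tangent line, which they touch at different points. Write $y_j=x_j-x_0-t_j\in[-1,1]$ and $C_0=w^de^{\lambda U^a(x_0)}\ge w^d$. Then
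$$g_j(x_j)=C_0\,e^{-by_j}\big(t_j+(1+bt_j)y_j\big),$$
and therefore
$$(x_j-x_0)-\frac{g_j(x_j)}{C_0}=y_j(1-e^{-by_j})+t_j\big(1-e^{-by_j}(1+by_j)\big).$$
For all real $z$ we have $0\le1-e^{-z}(1+z)\le z(1-e^{-z})$. Since $b|t_j|\le1/2$, the right side is at least $\frac12y_j(1-e^{-by_j})\ge b_0y_j^2$, where $b_0=be^{-b}/2$.

For a feasible plan, let $r=m-\sum_{j\in S}x_j\ge0$, and write $a(S)=\sum_{j\in S}a_j$. Summing over $S$ gives
$$\frac{B_\delta(S,x)}{C_0}\le-r-b_0\sum_{j\in S}y_j^2,\qquad r+\sum_{j\in S}y_j=-\sigma k\,(a(S)-T).$$

If $a(S)=T$, then $x_j=x_0+t_j$ is feasible and has $B_\delta=C_0\sum_{j\in S}t_j=0$. Its utility is $\delta$.

If $a(S)\ne T$, then $r\ge\sigma k/2$ or $|\sum_jy_j|\ge\sigma k/2$. In the second case $\sum_jy_j^2\ge\sigma^2k/4$. In both cases $B_\delta\le-C_0b_0\sigma^2k/4$. Since $D\le ke^\lambda$,
$$\mathcal F(S,x)\le\delta-\tfrac14w^db_0e^{-\lambda}\sigma^2.$$

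This loss is inverse polynomial in $n$ and $\max_j|a_j|$. Run the FPTAS with a smaller error, and check the weight of the returned set. That weight is $T$ whenever a set of weight $T$ exists.

Both reductions use the assumed algorithm as a black box. They therefore apply to oracle algorithms and, with repetition, to randomized algorithms. ∎

### A.6 Proof of Theorem 3

**Part 1.** Represent a grid plan by its incidence vector in $\{0,1\}^{\mathcal K\times\{0,\dots,K\}}$. Let $P$ be the convex hull of all grid plans, feasible or not. To maximize a linear function over $P$, choose the best level for each center and call the linear oracle once.

For a 0/1 polytope with a linear optimization oracle, one can optimize over its intersection with explicit linear inequalities in oracle-polynomial time. One can also write any rational point of the polytope as a convex combination of polynomially many vertices (Grötschel et al. 1988, Theorems 6.4.9 and 6.5.11). This implements steps 1 and 2.

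Round an optimal plan down to the grid. Its utility is at least $\max(0,\mathrm{OPT}(G)-\epsilon)$. Since $D\ge1$, it has $B_\delta\ge\epsilon$ whenever $\delta\le\max(-\epsilon,\mathrm{OPT}(G)-2\epsilon)$. For such $\delta$, the rounded optimum is nonnegative. So step 2 selects some $\delta\ge\mathrm{OPT}(G)-3\epsilon$. The coefficients were rounded down, so the selected mixture has value at least $\delta$.

Let $G'$ be the replica on $S_1,\dots,S_k$ with $R=1$ and $W=[k]$. It belongs to $\mathcal G$, and $\mathrm{SW}(G')\ge\delta$ by Lemma 1. Hence
$$\mathrm{OPT}(G')\ge s_{\mathcal G}(\mathrm{OPT}(G)-3\epsilon).$$
Step 3 solves $G'$ within $4\epsilon$, comparing plans by the thresholds of their accepting tables.

**Part 2.** Fix $G\in\mathcal G$ with $\mathrm{SW}(G)\ge c$ and $\mathrm{OPT}(G)\le s_{\mathcal G}(c)+\epsilon/2$, and let $n$ be its number of centers. Fix an optimal feasible mixture $(\alpha_i,S_i,x^i)_{i\in[k]}$. Apply Theorem 2 with this $\alpha$ and a small constant $\eta$, and output $G^W$. The incidence vector of the set opened by a word is linear in the word's matrix. So the family of $G^W$ has an LP formulation of polynomial size.

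Suppose $\psi$ is satisfiable. Take a word with frequencies $\alpha'$ within $\eta$ of $\alpha$, and let $\zeta=\min_i\alpha_i/\alpha'_i\le1$. Use the coverage $\zeta x^i$ on every opened copy of $S_i$. This plan is feasible because $\zeta\alpha'_i\le\alpha_i$. Its utility is the value of the mixture $(\alpha'_i,S_i,\zeta x^i)$. By continuity, this value is at least $c-\epsilon$ for small $\eta$.

Suppose $\psi$ is unsatisfiable, and consider any feasible plan of $G^W$. Some letter $i$ occupies at least $(1-\eta)R$ positions. The centers at the other positions are attacked with probability at most $\eta ne^\lambda$, because the total attack weight is at least $R$.

Let $\delta$ be the defender's utility conditional on an attack at a position with letter $i$. The average of $B_\delta$ over these positions is zero. By Lemma 2, there is a coverage $x$ of $S_i$, at most the average coverage over these positions, with $\mathcal F(S_i,x)\ge\delta$.

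The plan $(S_i,(1-\eta)x)$ is feasible in $G$. Lemma 2 now gives $\delta\le\mathrm{OPT}(G)+(1+\lambda)\eta$. Therefore
$$\mathrm{OPT}(G^W)\le\mathrm{OPT}(G)+(1+\lambda+ne^\lambda)\eta,$$
which is at most $s_{\mathcal G}(c)+\epsilon$ for small $\eta$. ∎

### A.7 Proof of Theorem 4

**Upper bounds.** Let $s=\mathrm{OPT}$, and let $k_0$ be the smallest size of a set in $F$. Take an optimal feasible mixture, with average usage $b\in\mathcal B$. Abbreviate $B_i=B_s(S_i,x^i)$ and $D_i=D(S_i,x^i)\ge k_0$. Then
$$\mathrm{SW}-s=\frac{\sum_i\alpha_iB_i}{\sum_i\alpha_iD_i}. \tag{6}$$
Let $p_i=\max_lX_l(S_i,x^i)/b_l$, with $0/0=0$. Bounding this maximum by a sum shows that $\sum_i\alpha_ip_i\le L$.

If $p_i\le1$, then plan $i$ is feasible, so $B_i\le0$. If $p_i>1$, then $x^i/p_i$ is feasible, and it is a convex combination of $x^i$ and $0$. Every feasible plan has $B_s\le0$, so Lemma 2 gives
$$0\ge\frac1{p_i}B_i+\Big(1-\frac1{p_i}\Big)B_s(S_i,0).$$
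Since $B_s(S_i,0)\ge-s\Lambda k_0$, we obtain
$$B_i\le(p_i-1)\,s\Lambda k_0. \tag{7}$$
Substituting in (6) gives $\mathrm{SW}-s\le L\Lambda s$.

Now let $L=1$, and assume $\mathrm{SW}>s$, so that $0<s<1$. Put
$$I=\{i:p_i>1\},\qquad a=\sum_{i\in I}\alpha_i,\qquad E=\sum_{i\in I}\alpha_iB_i.$$
The numerator of (6) is positive and at most $E$. By (7) and $\sum_i\alpha_ip_i\le1$, we have $E\le(1-a)s\Lambda k_0$. Also $B_i\le(1-s)D_i$ for every $i$. Hence
$$\sum_i\alpha_iD_i\ge\frac E{1-s}+(1-a)k_0\ge\frac E{1-s}+\frac E{\Lambda s}.$$
It follows that
$$\mathrm{SW}-s\le\Big(\frac1{1-s}+\frac1{\Lambda s}\Big)^{-1}=C(s)-s.$$
By the Cauchy–Schwarz inequality, the maximum of this expression over $s$ is $(1+\Lambda^{-1/2})^{-2}$.

**Tightness.** Fix a rational $s\in(0,1/L)$ and an integer $k_0$ such that $\rho k_0$ is an integer. The family consists of disjoint sets $S_0,\dots,S_L$.

- For $l\ge1$, the set $S_l$ has $\rho k_0$ centers in region $l$, each with $U^d_j(x)=x$ and $U^a_j\equiv1$.
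- The set $S_0$ has $k_0$ centers in region 1, each with $U^d_j\equiv s$ and $U^a_j\equiv0$.

Let $\beta_l=s\rho k_0$ and $m=\sum_l\beta_l$. The attack is uniform within each set, so $\mathrm{OPT}=s$.

Give weight $s$ to each fully covered $S_l$ with $l\ge1$, and weight $1-Ls$ to the uncovered $S_0$. This mixture is feasible and has value
$$\frac{L\Lambda s+(1-Ls)s}{L\Lambda s+1-Ls}.$$
The ratio of this value to $s$ tends to $1+L\Lambda$ as $s\to0$. For $L=1$, the value equals $C(s)$. Since $C$ is a continuous increasing bijection of $[0,1]$, the gap curve is $C^{-1}$. ∎

### A.8 Proof of Theorem 5

For each input length, the Cook–Levin theorem gives a 3-CNF formula $\Psi$ of polynomial size with designated variables. An assignment $e$ of these variables extends to a satisfying assignment of $\Psi$ exactly when $e$ encodes a satisfiable formula.

Apply the construction of Theorem 2 to $\Psi$, with $\alpha$ and $\eta$ as in A.6 and with $d$ increased by one. Place the designated variables in the slice $y_1=0$ of $H^d$, and place all other variables outside that slice. Force the unused points of the slice to zero by unit clauses.

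On the hyperplane $y_1=0$, a codeword whose designated variables have values $e$ then equals an interpolating polynomial $\hat e(y_2,\dots,y_d)$ determined by $e$. Its total degree is less than $dh$. By the Schwartz–Zippel lemma, two different polynomials $\hat e$ and $\hat e'$ agree on at most a $\gamma$ fraction of the points.

**The family.** Give each position $t=(y,b,b')$ a *tag* in $\mathbb F_q$ in addition to its letter. The word of a codeword $\omega$ gets the tag $\omega(0,y_2,\dots,y_d)$. The words of $W_1,\dots,W_k$ may have arbitrary tags.

The points $y$ and $(0,y_2,\dots,y_d)$ lie on one line, so the joint law of the letter and the tag is linear in $\xi$. Suppose that the letter marginal of a row-stochastic tagged matrix is a convex combination of words of $\bigcup_iW_i$. Then the matrix itself is a convex combination of their tagged versions: draw a word, and then draw each tag from its conditional law given the letter. The same argument describes the convex hull of each tagged $W_i$. So the proof of Theorem 2 gives an LP formulation of the tagged words.

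Form the replica over the alphabet $[k]\times\mathbb F_q$, using $S_i$ for letter $i$ with any tag. Its centers, regions, budgets and family depend only on the input length.

**The payoffs.** Given the input $e$, consider each copy whose tag at position $(y,b,b')$ differs from $\hat e(y_2,\dots,y_d)$. Make its centers *worthless*, with $U^d_j\equiv0$ and $U^a_j\equiv1$. The game remains in $\mathcal G(\lambda,L,\rho)$.

This change cannot increase the utility of any plan. Indeed, for $\delta\in[0,1]$, a worthless center has $g_j=-\delta e^\lambda$, which is the least possible value.

If $e$ encodes a satisfiable formula, some codeword opens no worthless center. The satisfiable case of A.6 then gives utility at least $c-\epsilon$.

Otherwise, the tagged words of each $W_i$ obey the upper bound of A.6. Every codeword has designated values $e'\ne e$, so all but a $\gamma$ fraction of its positions are worthless. Its utility is at most $\gamma ne^\lambda$, which is below $\epsilon$ after padding. Hence $\mathrm{OPT}\le s_{\mathcal G}(c)+\epsilon$.

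Finally, the result of any preprocessing depends only on the input length, so it is polynomial-size advice. An algorithm that used it to beat the threshold would put SAT in P/poly. ∎
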